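# When Summation and Maximization Commute: A Complexity Trichotomy for Sum–Max Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum–max query eliminates the variables of a product of tables in a prescribed order, some by summation and the others by maximization. The probability of evidence (Pr), MPE and MAP are queries with one or two blocks of operators. Stochastic satisfiability and stochastic constraint satisfaction allow any number of blocks.

We determine the complexity of sum–max queries for every finite set of nonnegative rational tables over every finite domain. The problem is solvable in polynomial time, equivalent to #P, or PSPACE-complete. The last boundary is decided by whether summation and maximization commute once the feasible values of the maximized variable are fixed. If they always do, every interleaving reduces to Pr. A single failure makes the problem PSPACE-complete.

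In particular, the problem is PSPACE-complete for ferromagnetic Ising models with local fields, and for stochastic satisfiability with only implications as clauses. We give explicit forms of the classification for Boolean relations, for strictly positive tables, and in the presence of soft evidence.

## 1 Introduction

Many inference tasks differ only in how variables are removed from a product of tables. Pr sums all of them and MPE maximizes over all of them. MAP sums one group and then maximizes over the rest. When decisions alternate with observations, the two operators are interleaved freely. This gives games against nature [13], stochastic satisfiability [11], stochastic constraint programming [18], and the sum–max case of functional aggregate queries [1].

Park [14] proved that MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete. He traced its difficulty for elimination algorithms to the fact that the two operators cannot be exchanged, and asked which elimination orders remain valid. His notion of validity depends on the network structure and ignores the entries of the tables. We ask the complementary question: for which tables does the order of the operators cost anything, and how much?

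For summation alone, the effect of the tables is completely understood [2, 6, 3]. With both operators, hardness is known for particular languages. Papadimitriou [13] treated general formulas, and Hunt, Marathe and Stearns [10] studied fixed sets of relations. Teige and Fränzle [15] showed that stochastic satisfiability stays PSPACE-complete for 2CNF. We know of no earlier complete classification, even for Boolean relations.

The related problem of quantified constraint satisfaction suggests that the answer might be complicated. It has a gap between $\Pi_2^p$ and PSPACE [19], but many complexities occur below that gap [20]. We show that sum–max queries have only three complexities. No assumption is made about the domain size, the arities, zero entries, or the availability of evidence.

Section 2 states the classification and proves hardness. Section 3 gives the algorithms and works out special cases.

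## 2 Sum–Max Complexity

After fixing definitions, we state the main theorem and show that evidence can be simulated. We then prove hardness for ferromagnetic models, and find such a model inside every language in which the operators fail to commute.

### 2.1 Complexity Review

Fix a finite domain $D$. A *language* $\Gamma$ is a finite set of tables $f:D^r\to\mathbb Q_{\ge0}$, of any arities. A *query* is an expression

$$Q_1x_1\;Q_2x_2\cdots Q_nx_n\ \prod_j f_j(\mathbf t_j),\qquad Q_i\in\{\textstyle\sum,\max\},\quad f_j\in\Gamma .$$

Each entry of $\mathbf t_j$ is a variable or an element of $D$. Entries of the second kind are *evidence*. Variables may be repeated, and the rightmost operator is applied first. A *block* is a maximal run of equal operators. A *sum query* uses only summation.

A query defines a function of its free variables, and $\langle\Gamma\rangle$ is the set of all functions so defined. The problem $\mathrm{SM}(\Gamma)$ is to compute the value of a query with no free variables and no evidence. Its restriction to sum queries is $\Pr(\Gamma)$.

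On nonnegative functions, any prefix $\mathcal Q$ of operators is monotone, homogeneous and subadditive, and $\max\Phi\le\mathcal Q\Phi\le\sum\Phi$. Two queries can be multiplied by renaming their bound variables apart and shuffling their prefixes in any way. So $\langle\Gamma\rangle$ is closed under products, under both operators, and under substitution of constants.

All reductions are polynomial-time Turing reductions. Query values have polynomially many bits and can be computed in polynomial space. We call a problem PSPACE-complete if it is equivalent to PSPACE under these reductions.

A nonnegative matrix is *block-rank-1* if any two rows with intersecting supports are proportional. A language is *balanced* if every sum query without evidence gives a block-rank-1 matrix, however its free variables are divided between rows and columns. We use two known results.

* **Cai, Chen and Lu [3].** $\Pr(\Gamma)$ is solvable in polynomial time if $\Gamma$ is balanced, and is #P-hard otherwise.
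* **Toda and Watanabe [16].** The number of polynomial-length witnesses of a predicate in the polynomial hierarchy can be computed in polynomial time with a #P oracle.

We also refer to the counting hierarchy [17]. Here $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{k+1}\mathrm P=\mathrm{PP}^{\mathrm C_k\mathrm P}$. Equivalently, membership in a set of level $k+1$ says that a strict majority of the strings of some polynomial length satisfy a predicate of level $k$.

### 2.2 Complexity for the General Case

Let $F(x,\mathbf y)\in\langle\Gamma\rangle$, where $x$ is a single variable. For nonempty $S\subseteq D$, let $Y_S$ be the set of tuples $\mathbf y$ for which $F(\cdot,\mathbf y)$ has support exactly $S$. We call $\Gamma$ *commuting* if, for all such $F$ and $S$,

$$\sum_{\mathbf y\in Y_S}\max_xF(x,\mathbf y)=\max_x\sum_{\mathbf y\in Y_S}F(x,\mathbf y).\tag{1}$$

Equivalently, one value of $x$ is optimal for all $\mathbf y\in Y_S$. An observation may tell a decision maker which choices are possible, but is otherwise of no use.

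**Theorem 1** *Every language $\Gamma$ falls into exactly one of the following cases.*

1. *$\Gamma$ is balanced. Then it is commuting, and $\mathrm{SM}(\Gamma)$ is solvable in polynomial time.*
2. *$\Gamma$ is commuting but not balanced. Then $\mathrm{SM}(\Gamma)$ is equivalent to #P.*
3. *$\Gamma$ is not commuting. Then $\mathrm{SM}(\Gamma)$ is PSPACE-complete.*

*The same classification holds when evidence is allowed.*

Case 3 follows from Theorem 4 and Lemma 6. Cases 1 and 2 follow from Theorems 8 and 9 together with [3].

We first dispose of evidence. The interpolation used here is in the style of Lovász's arguments for graph algebras [12].

**Lemma 2** *Every function defined by a query without evidence is a linear combination of functions defined by sum queries without evidence.*

*Proof:* These linear combinations include the constants and are closed under products and summation. Suppose $V(x,\mathbf y)$ is one of them. Then so are the power sums $\sum_xV(x,\mathbf y)^j$ for $1\le j\le|D|$. They determine the multiset of values of $V(\cdot,\mathbf y)$, and hence its maximum. There are finitely many $\mathbf y$, so by interpolation $\max_xV(x,\mathbf y)$ is a polynomial in the power sums. Induction on the prefix completes the proof. □

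The combination may be very long. We only use its existence.

**Lemma 3** *A query with evidence can be evaluated from a constant number of queries without evidence. Each has the original prefix, preceded by additional summations.*

*Proof:* Write $D=\{1,\dots,d\}$ and $\mathbf c^*=(1,\dots,d)$. Let $E$ be the set of tuples in $D^d$ that no evidence-free sum query with $d$ free variables distinguishes from $\mathbf c^*$. For $\mathbf c\notin E$, let $G_{\mathbf c}$ be such a query that does distinguish them. Then

$$\prod_{\mathbf c\notin E}\frac{G_{\mathbf c}(\mathbf t)-G_{\mathbf c}(\mathbf c)}{G_{\mathbf c}(\mathbf c^*)-G_{\mathbf c}(\mathbf c)}$$

is the indicator of $E$. Expand it as $\sum_j\alpha_jH_j(\mathbf t)$, where the $H_j$ are sum queries. This expansion depends only on $\Gamma$.

In the given query, replace each constant $a$ by a free variable $t_a$, obtaining $V(\mathbf t)$. By Lemma 2, $V$ is constant on $E$. Therefore

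$$|E|\,V(\mathbf c^*)=\sum_j\alpha_j\sum_{\mathbf t}H_j(\mathbf t)V(\mathbf t).\qquad\square$$

From now on we use evidence freely.

### 2.3 Results for Ferromagnetic Models

Fix a rational $\beta>1$. An *Ising query* has Boolean variables and the form

$$\mathcal Q_{\mathbf z}\ \prod_{uv\in\mathcal E}\beta^{z_uz_v}\prod_v\lambda_v^{z_v}.$$

Here $\mathcal E$ is an explicitly listed multiset of pairs of distinct variables, and the $\lambda_v$ are positive rationals. *Ising evaluation* asks for the value within a factor $e^{\pm\delta}$, with $\log_2(1/\delta)$ given in unary. Fixing some variables of an Ising query gives a known multiple of another Ising query.

Every interaction in such a model favors agreement, and MPE is a minimum cut problem. In particular, the model cannot force one variable to be the negation of another. We represent each variable by two, as in monotone circuit simulations [9], and let a summation guess the negation. The construction makes all wrong guesses contribute an additive term that is independent of the decisions.

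**Theorem 4** *Ising evaluation is PSPACE-hard for every rational $\beta>1$.*

*Proof:* Let $\psi(y_1,\dots,y_n)$ be a CNF formula with $m\ge1$ clauses, each on at most three variables. We compute the integer $\mathcal Q\psi$ for a given prefix $\mathcal Q=Q_1y_1\cdots Q_ny_n$. This is PSPACE-hard: reading $\sum$ as $\forall$ and $\max$ as $\exists$, the formula is true exactly when $\mathcal Q\psi=2^k$, where $k$ is the number of summations.

*Detecting wrong guesses.* Introduce variables $y_i'$ and put $s_i=y_i+y_i'$. Call an assignment *live* if every $s_i$ is 1. Introduce further variables $u_i,v_i$ for $1\le i\le n$, and constants $u_{n+1}=1$ and $v_{n+1}=0$. Writing $\hat z=2z-1$, define

$$C=\sum_{i=1}^n i\,\hat u_i(\hat y_i+\hat y_i'+\hat u_{i+1})+\sum_{i=1}^n i\,\hat v_i(\hat y_i+\hat y_i'+\hat v_{i+1}).$$

For each clause, expand the product of $y_i+y_i'$ over its variables. The monomials correspond to truth assignments of those variables, with $y_i$ standing for true and $y_i'$ for false. Let $G$ be the sum, over all clauses, of the satisfying monomials. Let $H$ be the sum of the others. Both take values in $[0,8m]$. Choose $N=O(n)$ with $2^n\beta^{-N}\le1/4$, and set

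$$\Phi(\mathbf y,\mathbf y')=\max_{\mathbf u,\mathbf v}\ \beta^{N(8mC+u_1G+v_1H)}.$$

The coefficient of $\hat u_i$ in $C$ is $i(\hat y_i+\hat y_i'+\hat u_{i+1})+(i-1)\hat u_{i-1}$. This is a nonzero integer with the sign of its first term. If $u_i$ differs from the majority of $y_i,y_i',u_{i+1}$, flipping it raises $8mC$ by at least $16m$ and lowers $u_1G$ by at most $8m$. The same applies to $v_i$. Hence the maximizer is given by

$$u_i=\mathrm{maj}(y_i,y_i',u_{i+1}),\qquad v_i=\mathrm{maj}(y_i,y_i',v_{i+1}).$$

These values, and the resulting value of $C$, depend only on $\mathbf s$.

If some $s_i\ne1$, then $u_i=v_i$, and so $u_1=v_1$. In that case $u_1G+v_1H=u_1(G+H)$, which also depends only on $\mathbf s$. On a live assignment, $u_1=1$, $v_1=0$, and $G$ counts the satisfied clauses. We have shown:

* **(a)** On assignments that are not live, $\Phi$ depends only on $\mathbf s$.
* **(b)** On live assignments, $\Phi=Z\beta^{-N\nu(\mathbf y)}$, where $\nu$ counts violated clauses and $Z>0$ is an easily computed constant.

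The quadratic terms of $C$ have positive coefficients. Each monomial of $u_1G+v_1H$ can be made quadratic by the standard identity [7]

$$w_1\cdots w_r=\max_{t\in\{0,1\}}t\,(2w_1+\dots+2w_r-2r+1).$$

All coefficients are polynomially bounded integers. So $\Phi$ is a known multiple of a function defined by an Ising query of polynomial size, with one block of maximizations.

*Balancing wrong guesses.* For positive numbers $c_i$ chosen below, consider

$$A_0=Q_1y_1\sum_{y_1'}\ \cdots\ Q_ny_n\sum_{y_n'}\ \Phi\prod_jc_j^{\,s_j-1}.$$

Let $V_i$ be the function of the first $i$ pairs obtained by eliminating the later pairs from $\Phi\prod_{j>i}c_j^{s_j-1}$. When $s_1=\dots=s_i=1$, write its value as $A_i(y_1,\dots,y_i)$. When $s_1=\dots=s_{i-1}=1$ and $s_i=\sigma\in\{0,2\}$, property (a) shows that its value is a number $D_i^\sigma$ independent of $y_1,\dots,y_{i-1}$. For $i=n,\dots,1$ in turn, define

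$$c_i=\sqrt{D_i^0/D_i^2},\qquad \Delta_i=\sqrt{D_i^0D_i^2}.$$

Suppose the first $i-1$ pairs are complementary. If $y_i=0$, summing over $y_i'$ gives $A_i+D_i^0/c_i$. If $y_i=1$, it gives $A_i+c_iD_i^2$. The extra term is $\Delta_i$ in both cases, so $A_{i-1}=Q_iy_i\,(A_i+\Delta_i)$.

Let $k_i$ count the summations among $Q_1,\dots,Q_i$. By (b),

$$A_0=Z\cdot\mathcal Q\beta^{-N\nu}+\sum_i2^{k_i}\Delta_i.\tag{2}$$

Since $0\le\beta^{-N\nu}-\psi\le\beta^{-N}$, the number $\mathcal Q\beta^{-N\nu}$ is within $1/4$ of $\mathcal Q\psi$.

*Precision.* The values of $\Phi$ lie in $[2^{-R},2^R]$ for some polynomially bounded $R\geq 1$. The numbers $D_i^0$ and $D_i^2$ come from applying the same prefix to functions whose ratio lies in $[2^{-2R},2^{2R}]$. Hence $c_i\in[2^{-R},2^R]$, and $A_0$ and the $\Delta_i$ are at most $2^{O(nR)}$.

Compute rational approximations of $c_n,\dots,c_1$ in turn, obtaining each $D_i^\sigma$ by Ising evaluation with the approximations already found. If $\epsilon_i$ is the error in $\ln c_i$, monotonicity and homogeneity give $\epsilon_i\le\sum_{j>i}\epsilon_j+2\delta$, allowing $\delta$ for rounding. So we obtain all the $\Delta_i$, and then $A_0$, within a factor $\exp(2^{n+2}\delta)$. A polynomial value of $\log(1/\delta)$ suffices to recover $\mathcal Q\psi$ from (2) by rounding. □

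### 2.4 Languages That Do Not Commute

A failure of (1) may involve many domain values, with uncontrolled weights. We reduce it to a choice between two groups of values. To do this, we move through the definable unary functions along a generic line and stop where the optimal value changes.

**Lemma 5** *Suppose $\Gamma$ is not commuting. There are sets $B\subseteq S\subseteq D$, a surjection $\theta:B\to\{0,1\}$, an element $a$ with $\theta(a)=0$, and functions $M,P_0,P_1\in\langle\Gamma\rangle$ with supports $S\times S$, $S$ and $S$, such that the following hold.*

*(i) There are a constant $\kappa$ and a rational $\beta>1$ with*

$$M(c,c')=M(a,a)\,e^{\kappa(\theta(c)+\theta(c'))}\beta^{\theta(c)\theta(c')}\qquad(c,c'\in B).$$

*(ii) There are constants $\ell_0<0<\ell_1$ and $\gamma,\eta>0$ with this property. For integers $T\ge1$ and $j\ge0$, put $W=P_0^TP_1^j$ and $\tau=T\ell_0+j\ell_1$. Then*

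$$\frac{W(c)}{W(a)}=e^{\tau\theta(c)}\quad(c\in B),\qquad \frac{W(c)}{W(a)}\le e^{-\gamma T+\eta|\tau|}\quad(c\in S\setminus B).$$

*Proof:* Let $F$ and $S$ violate (1). Let $U\subseteq\mathbb R^S$ consist of the logarithms of the unary functions in $\langle\Gamma\rangle$ with support $S$. It is closed under addition and contains $\ln F(\cdot,\mathbf y)$ for each $\mathbf y\in Y_S$. Let $L$ be its linear span. For $c,c'\in S$, let $h_{cc'}$ be the functional $u\mapsto u(c)-u(c')$ on $L$.

We need a perturbation fact.

> (∗) Given $u\in U$ and finitely many proper subspaces of $L$, some $p\in U$ avoids them all and has $\arg\max p\subseteq\arg\max u$.

To prove it, put the subspaces inside $R$ hyperplanes, and choose a basis $u_1,\dots,u_r$ of $L$ from $U$. Consider $p=Nu+\sum n_iu_i$ with $n_i\in\{0,\dots,R\}$. For large $N$, all these points have the required maximizers. The product of the hyperplane equations is a nonzero polynomial of degree $R$ in the $n_i$, so it does not vanish on the whole grid.

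*Finding a tie.* Write $c\approx c'$ if $F(c,\mathbf y)/F(c',\mathbf y)$ is constant on $Y_S$. This is an equivalence relation on $S$. Call $p\in L$ *generic* if no nonzero $h_{cc'}$ vanishes at $p$. Any two maximizers of a generic point are equivalent, since their functional is identically zero.

Call $c$ a *winner* if it maximizes some generic element of $U$. By (∗), each $F(\cdot,\mathbf y)$ with $\mathbf y\in Y_S$ is maximized by a winner. If all winners were equivalent, the best winner for one $\mathbf y$ would be best for every $\mathbf y$, and (1) would hold. So there are generic points $p_0=\ln P_0$ and $p_1=\ln P_1$ in $U$ with inequivalent maximizers.

For each linearly independent pair $h,h'$ of our functionals, the span of $p_0$ and $\ker h\cap\ker h'$ is a proper subspace of $L$. By (∗) we may assume that $p_1$ avoids all these subspaces. Then no two independent functionals vanish together on the segment from $p_0$ to $p_1$.

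The segment has finitely many non-generic points, and the maximizers change only at these. So there is an interior point $u^*=(1-t)p_0+tp_1$ with a maximizer $a$ just before it and a maximizer $b\not\approx a$ just after it.

Let $B=\arg\max u^*$, $\ell=h_{ba}$ and $\ell_i=\ell(p_i)$. Then $a,b\in B$ and $\ell_0<0<\ell_1$. For $c\in B$, both $h_{ca}$ and $\ell$ vanish at $u^*$. Hence $h_{ca}=\theta(c)\ell$ for a real number $\theta(c)$. In other words,

$$u(c)=u(a)+\theta(c)\,\ell(u)\qquad(u\in U,\ c\in B),\tag{3}$$

with $\theta(a)=0$ and $\theta(b)=1$.

The equality in (ii) follows from (3). The inequality follows from

$$Tp_0+jp_1=\frac{T}{1-t}\,u^*+\frac{\tau}{\ell_1}\,p_1$$

and the fact that $u^*(c)<u^*(a)$ outside $B$.

*The interaction.* Define

$$M(x,x')=P_0(x)P_0(x')\sum_{\mathbf y}F(x,\mathbf y)F(x',\mathbf y).$$

Its support is $S\times S$, because $Y_S$ is nonempty. Since $a\not\approx b$, the Cauchy–Schwarz inequality is strict, and $\beta=M(a,a)M(b,b)/M(a,b)^2>1$. Applying (3) in each argument gives the formula in (i), with $e^\kappa=M(a,b)/M(a,a)$.

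*Only two groups occur.* For each large $T$, choose $j$ so that $|\tau|\le\ell_1$. The function $\sum_{x'}M(x,x')W(x')$ belongs to $\langle\Gamma\rangle$ and has support $S$. By (3), its logarithm is affine in $\theta(x)$ on $B$.

Divide by $M(a,a)W(a)$, and let $T\to\infty$ along a subsequence on which $\tau$ tends to some $\bar\tau$. It follows that

$$\xi\ \longmapsto\ \kappa\xi+\ln\sum_{c\in B}\exp\big((\kappa+\bar\tau+\xi\ln\beta)\,\theta(c)\big)$$

agrees with an affine function on $\theta(B)$. This map is strictly convex, since $\theta$ is not constant and $\beta>1$. So $\theta(B)$ has at most two points, and equals $\{0,1\}$. □

We call $\tau$ the *field* of $W$. Lemma 5 lets us set a field only to within a constant, while Theorem 4 needs exponential precision. We close the gap with pendant variables, a familiar device in approximate counting (see, for example, [8]).

**Lemma 6** *If $\Gamma$ is not commuting, then Ising evaluation, for the $\beta$ of Lemma 5, reduces to $\mathrm{SM}(\Gamma)$.*

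*Proof:* Take an Ising query with $n$ variables. Replace each variable by one over $D$ with the same operator, and each edge by a copy of $M$. Attach $K$ new leaves to each variable by further copies of $M$, and sum the leaves innermost. Give every variable, including the leaves, a factor $P_0^TP_1^j$. The number $T$ is common to all of them, and $j$ is chosen separately for each. Finally, replace $M,P_0,P_1$ by their defining queries.

Put $w=\ell_1+1$. Given a target $t$ and $T\ge(|t|+w)/|\ell_0|$, we can choose $j$ so that the field lies in $[t-w,t]$. The slack in $w$ allows this to be done from a numerical approximation of $t$.

*Assignments within $B$.* First restrict all these variables to $B$. Every factor then depends only on the values $z=\theta(x)$. Maximizing over $B$ is maximizing over $z$. Summing over $B$ is, up to a known factor, summing over $z$ with weight $e^{\mu z}$, where $e^\mu=|\theta^{-1}(1)|/|\theta^{-1}(0)|$.

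Put $J=\ln\beta$. Up to a known factor, summing out a leaf with field $\tau$ adds $\kappa+\varphi(\tau+\kappa+\mu)$ to the field of its neighbor, where

$$\varphi(t)=\ln\frac{1+\beta e^t}{1+e^t}=\int_t^{t+J}\frac{d\xi}{1+e^{-\xi}}.$$

This function increases from $0$ to $J$. It satisfies $\varphi'\le\varphi$ and $\varphi(t)\le Je^{t+J}$.

If $v$ has field $\tau_v$ and its leaves have fields $\tau_{v,i}$, the total field at $v$ is

$$\tau_v+\kappa(\deg v+K)+\mu\,[v\text{ is summed}]+\sum_{i=1}^K\varphi(\tau_{v,i}+\kappa+\mu).$$

We want this to approximate $\ln\lambda_v$. Choose $\tau_v$ so that the first three terms fall short of $\ln\lambda_v$ by a deficit in $[1,1+w]$.

Let $\rho=\min\{1/2,\ J/(2+2w)\}$, and treat the leaves in turn. If the current deficit is $r$, aim at the point where $\varphi=\rho r$. Because $\varphi'\le\varphi$, the contribution obtained lies in $[\rho e^{-w}r,\ \rho r]$. After $i$ leaves the deficit is between $2^{-i}$ and $(1+w)(1-\rho e^{-w})^i$.

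The upper bound shows that $K=O(\log(2n/\delta))$ leaves reduce the deficit below $\delta/2n$. The lower bound shows that the leaf fields have size $O(K)$, and that polynomial precision suffices to choose them. All fields are therefore bounded by a polynomial that does not depend on $T$. The restricted query equals a computable rational multiple of the Ising query, within a factor $e^{\delta/2}$.

*Other assignments.* Assignments using a value outside $S$ have weight zero. By Lemma 5(ii) and the positivity of $M$ on $S\times S$, changing one variable from $S\setminus B$ to $a$ multiplies the weight by at least $e^{\gamma T-R}$. Here $R$ is polynomially bounded and independent of $T$.

Suppose $\gamma T\ge R$. Then each omitted assignment has weight at most $e^{R-\gamma T}$ times the value of the restricted query. By subadditivity, removing the restriction increases the value by a factor of at most $1+|D|^{n(K+1)}e^{R-\gamma T}$. A polynomially large $T$ makes this at most $e^{\delta/2}$. □

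This proves case 3 of Theorem 1. The reduction adds few blocks, so it also applies to bounded alternation.

**Theorem 7** *If $\Gamma$ is not commuting, there is a constant $c$ such that, for every $k\ge1$, evaluating queries with at most $2k+c$ blocks is hard for $\mathrm C_k\mathrm P$.*

*Proof:* Let $\mathcal F_k$ be the class of functions of a string $w$ of the form

$$\max_{b_1}\sum_{\mathbf t_1}\cdots\max_{b_k}\sum_{\mathbf t_k}g(w,\mathbf b,\mathbf t).$$

The $b_i$ are single bits, the $\mathbf t_i$ have polynomial length, and $g$ is a polynomial-time function with nonnegative integer values. We can add 1 to such a function by adding 1 to $g$ where all $\mathbf t_i$ are zero.

We claim that the indicator of any set in $\mathrm C_k\mathrm P$ is a difference of two functions in $\mathcal F_k$. This is clear for $k=0$. If $A(w,\mathbf t)-A'(w,\mathbf t)$ is an indicator, put $X=\sum_{\mathbf t}2A$ and $Y=\sum_{\mathbf t}(2A'+1)$. The indicator of a strict majority is

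$$[X>Y]=\max(X+1,Y+1)-\max(X,Y+1),$$

which proves the claim by induction.

The parsimonious Cook–Levin reduction writes $g$ as a sum of a CNF formula over extra variables, with at most three variables per clause. These variables join the last block.

Now apply Theorem 4. Each maximization block has a single variable, so the variables $y_i'$ create no new blocks. The auxiliary maximizations, the leaves and Lemma 3 add one block each. The prefixes of all copies of $M,P_0,P_1$ can be merged into a constant number of blocks. □

Conversely, each block can be evaluated with one further level of PP oracles. So for a non-commuting language, queries of bounded alternation capture exactly the counting hierarchy.

## 3 Solving Sum–Max Queries

We now give the two algorithms. Throughout, $\Phi(x_1,\dots,x_n)$ is the product of the tables in the query, and

$$V_k(x_1,\dots,x_k)=Q_{k+1}x_{k+1}\cdots Q_nx_n\,\Phi .$$

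A *solution* is an assignment with $\Phi>0$. Whatever the operators are, $V_k(\mathbf w)>0$ exactly when $\mathbf w$ extends to a solution.

### 3.1 Commuting Languages

**Theorem 8** *If $\Gamma$ is commuting, then $\mathrm{SM}(\Gamma)$ is solvable in polynomial time with a #P oracle.*

*Proof:* For $\mathbf w\in D^{k-1}$, let $S_k(\mathbf w)$ be the support of $V_k(\mathbf w,\cdot)$. It is computable with an NP oracle. For each maximized variable $x_k$ and each nonempty $S$, choose

$$\pi_k(S)\in\arg\max_{a\in S}\sum_{\mathbf w:\,S_k(\mathbf w)=S}V_k(\mathbf w,a).\tag{4}$$

By (1), $\pi_k(S)$ is optimal for every $\mathbf w$ in this sum. Each table $\pi_k$ has constant size.

By downward induction on $k$, $V_k(\mathbf w)$ is the total weight of the solutions $\mathbf x$ that extend $\mathbf w$ and satisfy

$$x_j=\pi_j\big(S_j(x_1,\dots,x_{j-1})\big)$$

for every maximized $x_j$ with $j>k$.

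Given the tables $\pi_j$ for $j>k$, this condition is decidable in $\mathrm P^{\mathrm{NP}}$. After clearing denominators, each sum in (4) therefore counts the witnesses of a $\mathrm P^{\mathrm{NP}}$ predicate. By [16], it is computable with a #P oracle. We compute the tables from the innermost to the outermost, and then compute $V_0$ in the same way. □

### 3.2 Balanced Languages

We show that maximization preserves balance. The sixth-power identity in the proof comes from Dyer and Richerby [6] and is also used in [3]. The final algorithm adapts the counting algorithm of [3].

**Theorem 9** *If $\Gamma$ is balanced, then it is commuting and $\mathrm{SM}(\Gamma)$ is solvable in polynomial time.*

*Proof:* Let $V(\mathbf u,\mathbf v)$ be defined by a query without evidence. We first show that it is block-rank-1. Its support is that of the corresponding sum query, so rows with intersecting supports have equal supports. It remains to prove, for every $2\times2$ submatrix,

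$$V_{11}^2V_{22}^2V_{12}V_{21}=V_{12}^2V_{21}^2V_{11}V_{22}.\tag{5}$$

Let $\Gamma^6$ be the language over $D^6$ with tables $f^{\otimes6}(\mathbf x^1,\dots,\mathbf x^6)=\prod_if(\mathbf x^i)$. Both operators factor over the six coordinates. Hence a query defining $V$ over $\Gamma$ defines $V^{\otimes6}$ over $\Gamma^6$.

Equation (5) says that $V^{\otimes6}$ takes equal values at two tuples determined by the chosen rows and columns. By balance, every evidence-free sum query over $\Gamma^6$ takes equal values at these tuples. By Lemma 2 applied to $\Gamma^6$, so does $V^{\otimes6}$.

Evidence only selects a submatrix. Thus every function in $\langle\Gamma\rangle$ is block-rank-1. Functions $F(\cdot,\mathbf y)$ with the same support are proportional, so $\Gamma$ is commuting.

For a solution $\mathbf x$ with $x_k=a$, put

$$r_k(a)=V_{k-1}(x_1,\dots,x_{k-1})\big/V_k(x_1,\dots,x_k).$$

This depends only on $k$ and $a$, because the rows of $V_k$ that are positive at $a$ are proportional and $Q_k$ is homogeneous. For every solution,

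$$V_k(x_1,\dots,x_k)=\Phi(\mathbf x)\prod_{j>k}r_j(x_j).\tag{6}$$

By [3] and Lemma 3, sum queries with evidence can be evaluated in polynomial time. So we can extend any partial assignment to a solution, or find that no extension exists.

Compute $r_n,\dots,r_1$ in that order. To obtain $r_k(a)$, find a solution with $x_k=a$, if there is one. For each $b\in D$, try to extend $(x_1,\dots,x_{k-1},b)$. Evaluate $V_k$ there by (6), or as zero if no extension exists. Applying $Q_k$ to these values gives the numerator of $r_k(a)$. At the end, (6) with $k=0$ gives the answer, which is zero if there is no solution. □

This completes the proof of Theorem 1.

### 3.3 Applying the Classification

For tables without zeros, the theorem becomes a statement about elimination orders.

**Corollary 10** *Suppose all tables in $\Gamma$ are strictly positive. If the value of every query, with evidence allowed, is independent of the order of its prefix, then $\mathrm{SM}(\Gamma)$ is equivalent to $\Pr(\Gamma)$. Otherwise $\mathrm{SM}(\Gamma)$ is PSPACE-complete.*

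*Proof:* The only support is $S=D$. A failure of (1) therefore gives two orders of one query with different values.

Conversely, suppose $\Gamma$ is commuting, and apply (1) to the full product $\Phi$. A maximized variable then has one value that is optimal for all settings of the other variables. By monotonicity, substituting it preserves the query value in every order. Repeating this leaves a sum query that does not depend on the order. Theorem 1 and [3] give the result. □

Soft evidence removes the middle case.

**Corollary 11** *Suppose $\Gamma$ contains the table $1+[x=a]$ for each $a\in D$. Then $\mathrm{SM}(\Gamma)$ is solvable in polynomial time if $\Gamma$ is balanced, and is PSPACE-complete otherwise.*

*Proof:* Call $F(\cdot,\mathbf y)$ a row of $F(\mathbf x,\mathbf y)\in\langle\Gamma\rangle$. We first show that if intersecting rows are always proportional when $\mathbf x$ is a single variable, then $\Gamma$ is balanced.

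Use induction on the length of $\mathbf x=(x_1,\mathbf x')$, and suppose rows $\mathbf y$ and $\mathbf y'$ intersect. Their marginals on $x_1$ are proportional. Consider $\sum_{\mathbf x'}F(x_1,\mathbf x',\mathbf y)F(x_1,\mathbf x',\mathbf y')$, with rows indexed by pairs. Its rows $(\mathbf y,\mathbf y)$ and $(\mathbf y,\mathbf y')$ intersect, so they have equal supports. Hence $F(x_1,\cdot,\mathbf y)$ and $F(x_1,\cdot,\mathbf y')$ intersect for every feasible $x_1$, and are proportional by induction. The factor is the ratio of the marginals, so it does not depend on $x_1$.

Thus an unbalanced $\Gamma$ defines some $F(x,\mathbf y)$ with two intersecting rows that are not proportional. Let $N(x,x')=\sum_{\mathbf y}F(x,\mathbf y)F(x',\mathbf y)$, and replace $F$ by the matrix product $N^{|D|}F$. The matrix $N$ is injective on the span of the rows, so the two rows remain non-proportional. They now have the same support, a connected component of $N$.

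Choose $a,b$ in this support such that $F(a,\cdot)/F(b,\cdot)$ differs between the two rows. Take a pointwise power so that the two ratios differ by a factor greater than 4. Use soft evidence to put 1 strictly between them. Then multiply the values at $a$ and $b$ by the same large power of 2. One row is now maximized only at $a$ and the other only at $b$, so $\Gamma$ is not commuting. □

When zeros are present, the boundary can depend on the magnitude of a single entry.

**Theorem 12** *For rational $t>0$, let $f_t(x,y)=t^x\,[x\le y]$ on $\{0,1\}$. Then $\mathrm{SM}(\{f_t\})$ is PSPACE-complete for $t<2$ and equivalent to #P for $t\ge2$.*

*Proof:* The support of $f_t$ shows that the language is not balanced. It defines $\sum_zf_t(z,x)f_t(z,y)=1+t^2xy$. It also defines $g(x)=\sum_zf_t(x,z)$, with $g(0)=2$ and $g(1)=t$. If $t<2$ and $N$ is large, the positive function $g(x)(1+t^2xy)^N$ has the unique maximizer $x=y$. So the language is not commuting.

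Let $t\ge2$. It suffices to show that every definable unary $F$ with $F(1)>0$ has $F(1)\ge F(0)$. We use induction on the number of bound variables. View the factors as directed edges, and call a value *feasible* if it extends the earlier values towards a solution. By induction, each maximized variable may be set to 1 whenever that is feasible. So $F(b)$ is the total weight of the solutions with $x=b$ that obey this rule.

Map each such solution $\mathbf z$ with $x=0$ to one, $\mathbf z'$, with $x=1$, by going through the prefix in order. A maximized variable obeys the rule. A summed variable copies its value in $\mathbf z$ if that is feasible, and otherwise takes the other value. Solutions are closed under coordinatewise maximum, so $\mathbf z'\ge\mathbf z$.

Let $Z$ be the set of variables where the two differ, and let $d(Z)$ count the edges with tail in $Z$. The weight of $\mathbf z$ is $t^{-d(Z)}$ times that of $\mathbf z'$.

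Given $\mathbf z'$, we can recover $\mathbf z$ with at most $d(Z)$ binary questions. Keep a set $K\subseteq Z$, starting with $x$. Whenever a variable enters $K$, ask for the $\mathbf z$-value of the head of each of its edges, and add the heads with value 0 to $K$. Then go through the prefix.

* The $\mathbf z$-value of a maximized variable is determined by the earlier ones. Add it to $K$ if it lies in $Z$.
* A summed variable in $Z$ was forced to 1 in $\mathbf z'$ by a directed path from $x$, an earlier variable or a constant. Every vertex of that path has value 0 in $\mathbf z$, so the path lies in $Z$ and starts in $K$. Hence a summed variable lies in $Z$ exactly when it is already in $K$.

By Kraft's inequality, the numbers $2^{-d(Z)}$ sum to at most 1 over the preimages of $\mathbf z'$. Since $t\ge2$, these preimages weigh at most as much as $\mathbf z'$ in total. Thus $F(0)\le F(1)$. □

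Finally, Boolean tables with entries 0 and 1 give stochastic satisfiability with fair coins. Call a Boolean relation *positive* if it is a conjunction of unit clauses, equalities, and clauses with only positive literals. Define *negative* relations dually. A relation is *affine* if it is the solution set of a linear system modulo 2.

**Corollary 13** *Let $\Gamma$ be a finite set of Boolean relations.*

1. *If all its relations are affine, $\mathrm{SM}(\Gamma)$ is solvable in polynomial time.*
2. *Otherwise, if all are positive or all are negative, $\mathrm{SM}(\Gamma)$ is equivalent to #P.*
3. *In every other case, $\mathrm{SM}(\Gamma)$ is PSPACE-complete.*

*Proof:* A sum query over affine relations is constant on an affine support, so affine languages are balanced. All other languages have #P-hard sum queries [4].

Suppose all relations are positive and $F(\cdot,\mathbf y)$ has support $\{0,1\}$. Every other variable tied to $x$ by equalities is then bound, and can be replaced by $x$ under either operator. After this, $x$ occurs only in positive clauses, so $x=1$ is optimal. Hence $\Gamma$ is commuting. The negative case is symmetric.

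In every other case, Post's lattice (see [5]) shows that implication is definable from $\Gamma$ and the constants by conjunction, equality and existential quantification. Equalities can be removed by identifying variables, and constants can be substituted as evidence. On relations, existential quantification is maximization. So $f_1\in\langle\Gamma\rangle$, and the proof of Theorem 12 shows that $\Gamma$ is not commuting. □

## 4 Conclusion

For any fixed set of tables, interleaving summation and maximization either adds nothing to the complexity of Pr or raises it to PSPACE. Equation (1) separates the two situations. Its failure always exposes a two-state ferromagnetic model, and that model can simulate any quantified Boolean formula.

Two questions are left open. The commuting condition ranges over infinitely many definable functions, and we have not shown that it is decidable in general. Also, Theorem 7 locates bounded alternation within the counting hierarchy, but does not give the exact level of each fixed prefix.
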